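# On the Number of Kernels Needed for Adaptive Goodness-of-Fit Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-embedding based goodness-of-fit tests adapt to unknown smoothness by combining about $\log n$ kernels, at the price of a factor $\sqrt{\log\log n}$ in sample size. We ask whether so many kernels are needed, and determine the smallest price for every budget of $N$ kernels. It is of order $\{N^{-1}\log n\,\log(2N)+\log\log n\}^{1/2}$ if the kernels are specified in advance, and $\{N^{-1}\log n+\log\log n\}^{1/2}$ if each may be chosen in light of the previous ones. Optimal adaptation thus takes order $\log n$ kernels in the first case and order $\log n/\log\log n$ in the second. The lower bounds allow arbitrary measurable kernels, with no positivity or moment assumption. They rest on a representation of kernel statistics as linear measurements of a single Gaussian vector.

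## 1 Introduction

Embedding distributions into a reproducing kernel Hilbert space (RKHS) reduces goodness-of-fit testing on a general domain to the evaluation of one quadratic statistic, the maximum mean discrepancy (MMD; Gretton et al., 2012). How well this works depends on the kernel. Balasubramanian, Li and Yuan (2017), hereafter BLY, showed that the plain MMD test is suboptimal under $\chi^2$ separation and that moderating the kernel repairs it. The right amount of moderation depends on the unknown smoothness of the alternative, so they maximize over a geometric grid of about $\log n$ kernels.

Such grids go back to Spokoiny (1996), Ingster (2000) and Fromont and Laurent (2006). They also underlie the adaptive kernel tests of Schrab et al. (2023), Hagrass, Sriperumbudur and Li (2024) and Hagrass and Sriperumbudur (2026), while Li and Yuan (2024) maximize over a continuum of bandwidths. Other ways of combining kernels are studied by Biggs, Schrab and Gretton (2023), Chatterjee and Bhattacharya (2023) and Schrab (2025). To our knowledge, it has not been asked how many kernels are necessary. A few well designed kernels might do the work of the whole grid, or bisection might find the right one in $\log\log n$ steps.

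To state the question, let $X_1,\dots,X_n$ be a sample from $P$, let the null hypothesis be $H_0:P=P_0$, and put $u=dP/dP_0-1$. Let $K$ be a kernel with eigenvalues $\lambda_k\asymp k^{-2s}$ and RKHS norm $\|\cdot\|_K$, and write $\|\cdot\|$ for the norm of $L_2(P_0)$. The interpolation class $\mathcal F(\theta;M)$ of BLY consists of those $f$ that admit, for every $R>0$, an approximation $f_R$ with
$$\|f_R\|_K\le R,\qquad \|f-f_R\|\le MR^{-1/\theta}.$$
For $\theta=0$ it is the RKHS ball of radius $M$. We consider the alternatives
$$u\in\mathcal F(\theta;M),\qquad \chi^2(P,P_0)=\|u\|^2\ge\Delta_n(\theta;\ell):=(\ell/n)^{\frac{4s}{4s+\theta+1}},\tag{1}$$
with $\theta$ unknown. BLY's detection boundary for known $\theta$ corresponds to $\ell=1$. Thus $\ell$ is the factor in sample size paid for adaptation, and we call it the price. Their adaptive test pays $\sqrt{\log\log n}$, which they prove unavoidable on intervals of $\theta$ below $2s-1$.

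We determine the order of the smallest price available with $N$ kernels.

| Choice of kernels | Smallest price | Kernels needed for price $\sqrt{\log\log n}$ |
|---|---|---|
| In advance | $\ell^{\rm pre}_n(N)=\left(\dfrac{\log n}{N}\log(2N)+\log\log n\right)^{1/2}$ | $\log n$ |
| Sequential | $\ell^{\rm seq}_n(N)=\left(\dfrac{\log n}{N}+\log\log n\right)^{1/2}$ | $\dfrac{\log n}{\log\log n}$ |

No redesign of the kernels can therefore shorten the usual grid by more than a constant factor. A sequential search can, but it saves only a factor $\log\log n$.

The main work lies in the lower bounds. The usual minimax bounds apply to all tests and so cannot depend on $N$. The suboptimality results of BLY and of Hagrass, Sriperumbudur and Li (2024) concern one given bounded kernel. We must handle every kernel, including those whose statistics have no moments or limit law. This is related to lower bounds for polynomial threshold tests, studied in other models by Diakonikolas et al. (2025) and Hsieh et al. (2026). In our problem quadratic statistics do detect the alternatives, and the task is to bound how much each one can contribute.

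Section 2 defines the kernel budget. Sections 3 and 4 treat prespecified and sequentially chosen kernels, and Section 5 treats product domains. Section 6 contains the proofs, with auxiliary lemmas proved in the Appendix.

## 2 Kernel tests and their budget

### 2.1 Background and notation

We keep the assumptions of BLY. The kernel is $K(x,x')=\sum_{k\ge1}\lambda_k\varphi_k(x)\varphi_k(x')$, where $\{1,\varphi_1,\varphi_2,\dots\}$ is an orthonormal basis of $L_2(P_0)$ and
$$\lambda_k\asymp k^{-2s}\ \text{ for some } s>1/2,\qquad \kappa:=\sup_k\|\varphi_k\|_\infty<\infty .$$
Its moderated version is
$$\tilde K_\varrho(x,x')=\sum_{k\ge1}\frac{\lambda_k}{\lambda_k+\varrho^2}\varphi_k(x)\varphi_k(x').$$
Fix $M>0$ and $\Theta=[\underline\theta,\overline\theta]$ with $0\le\underline\theta<\overline\theta<\infty$. For a test $\Phi$, let $\beta(\Phi;\ell)$ be the supremum of its Type II error over all $P$ satisfying (1) for some $\theta\in\Theta$.

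### 2.2 Counting kernels

A *quadratic statistic with kernel $h$* has the form
$$Q=\sum_{i\ne i'}h(X_i,X_{i'})+\sum_i g(X_i)+c ,$$
where $h$ is symmetric and $h,g$ are real-valued and measurable. Nothing else is assumed, and $h,g,c$ may depend on $n$. The U-statistic and V-statistic versions of the squared MMD are examples. A *comparison* is an indicator $\mathbf 1\{Q>0\}$.

Fix any sequence $B_n=n^{o(1)}$ that grows faster than every power of $\log n$. A *kernel test* is a finite decision tree whose nodes carry comparisons, at most $B_n$ of them distinct, and whose leaves accept or reject $H_0$. We define two classes.

- $\mathcal T^{\rm pre}(N)$: the kernels in the whole tree span a linear space of dimension at most $N$.
- $\mathcal T^{\rm seq}(N)$: the kernels along each path from the root to a leaf span such a space.

The tree may be drawn at random, independently of the data. This permits Monte Carlo calibration, random features, and kernels estimated from auxiliary samples of $P_0$.

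For example, a test may take $N$ kernel statistics, round each to $B_n/N$ levels, and apply any rule to the result. BLY's adaptive test belongs to $\mathcal T^{\rm pre}(N)$ with $N\asymp\log n$. Some limit on precision is needed, since the digits of a single sum $\sum_ig(X_i)$ can encode an arbitrarily fine histogram.

The budget counts statistics, not arithmetic operations. It does not cover permutation thresholds, or kernels trained on the data by means other than comparisons.

## 3 Optimal tests based on prespecified kernels

### 3.1 Pooled moderated MMD

Let $\mathcal J$ be the set of integers $j$ with $\sqrt{\log n}\le j\le2\log_2n-\sqrt{\log n}$, and let $J=|\mathcal J|$. With $\varrho_j=2^{-js}$, put
$$T_j=\frac{2^{-j/2}}{n}\sum_{i\ne i'}\tilde K_{\varrho_j}(X_i,X_{i'}),\qquad T_G=\sum_{j\in G}T_j\quad(G\subset\mathcal J).$$
Up to a bounded deterministic factor, $T_j$ is BLY's standardized statistic. Whatever the size of $G$, the statistic $T_G$ has a single positive definite kernel.

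Partition $\mathcal J$ into $\min(N,J)$ groups whose sizes differ by at most one. The test $\Phi_{\rm pool}$ rejects when the largest $T_G$ over these groups exceeds its upper $\alpha$ quantile under $H_0$, where $0<\alpha<1$ is fixed. It has level $\alpha$ and uses neither $M$ nor $\Theta$. In the terminology of Schrab (2025), it interpolates between mean pooling and maximum pooling.

**Theorem 1.** *Let $N=N_n\ge1$. If $\ell_n/\ell_n^{\rm pre}(N)\to\infty$, then $\beta(\Phi_{\rm pool};\ell_n)\to0$.*

### 3.2 Optimality

No other choice of kernels, thresholds or combination rule improves on this.

**Theorem 2.** *Let $N=N_n\ge1$. If $\ell_n/\ell_n^{\rm pre}(N)\to0$, then*
$$\lim_{n\to\infty}\ \inf_{\Phi\in\mathcal T^{\rm pre}(N)}\big[\mathbb E_{P_0}\Phi+\beta(\Phi;\ell_n)\big]=1 .$$

Since $\ell_n^{\rm pre}(N)=O(\sqrt{\log\log n})$ if and only if $\liminf N/\log n>0$, BLY's grid has the smallest possible order. Any bounded number of kernels pays $\sqrt{\log n}$.

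### 3.3 A Gaussian representation

Theorem 2 is derived from the following result. Against suitable alternatives at $L$ different resolutions, each kernel provides one linear measurement of an $L$-dimensional Gaussian vector. Let $e_1,\dots,e_L$ be the standard basis of $\mathbb R^L$, and let $e_0=0$.

**Theorem 3.** *Let $\{\varphi_k\}$ be any uniformly bounded orthonormal system of mean zero, and fix $0<\gamma\le1$. Let $I_1,\dots,I_L$ be disjoint index sets whose sizes $m_j$ are powers of two in $[n^\gamma,n^{2-\gamma}]$. Suppose that $L$, $B$ and $\mu>0$ are at most $n^{o(1)}$. For large $n$ there are priors $\pi_j$, supported on*
$$\big\{u\in{\rm span}(\varphi_k:k\in I_j):\ \|u\|^2=\mu\sqrt{m_j}/n,\ \|u\|_\infty\le1/2\big\},$$
*with the following property. Let $\mathbb P_0=P_0^{\otimes n}$, and let $\mathbb P_j$ be the law of the sample when $u\sim\pi_j$. For any quadratic statistics $Q_1,\dots,Q_B$ there is a random array $(V_b,w_b)_{b\le B}$, with $V_b\in\mathbb R$ and $w_b\in\mathbb R^L$, such that:*

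*(i) every linear relation among the kernels of the $Q_b$ also holds among the $w_b$;*

*(ii) for $0\le j\le L$, the law of $(\mathbf 1\{Q_b>0\})_{b\le B}$ under $\mathbb P_j$ is within $o(1)$ in total variation of the law of*
$$\big(\mathbf 1\{V_b+w_b^\top y>0\}\big)_{b\le B},\qquad y\sim \mathcal N(\sqrt2\,\mu e_j,\,{\rm Id}_L),$$
*where $y$ is independent of the array.*

*The law of the array does not depend on $j$, and the $o(1)$ term is uniform over $j$ and over the statistics.*

## 4 Sequentially chosen kernels

The factor $\log(2N)$ in Theorem 1 pays for false alarms among the groups. A sequential test can instead examine an alarm by splitting the group that raised it. This coarse-to-fine idea is familiar from adaptive sensing (Haupt, Castro and Nowak, 2011; Indyk, Price and Woodruff, 2011).

For $N=1$, let $\Phi_{\rm seq}=\Phi_{\rm pool}$. For $N\ge2$, let $N_0=\lfloor\min(N/2,J/\log J)\rfloor$, and let $t_*$ be the least integer $t\ge0$ with $2^t\ge\log N_0$. The test $\Phi_{\rm seq}$ proceeds as follows.

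1. Partition $\mathcal J$ as evenly as possible into $N_0$ groups, said to be of depth $0$, and examine each.
2. An examined group raises an alarm if $T_G>C_\alpha\sqrt{J/N_0}$.
3. After an alarm at depth $t<t_*$, halve the group and examine both halves, which have depth $t+1$.
4. Reject if there is an alarm at depth $t_*$, or if more than $2N_0$ examinations would be needed. Otherwise accept.

This test belongs to $\mathcal T^{\rm seq}(N)$.

**Theorem 4.** *Let $N=N_n\ge1$.*

*(i) For a sufficiently large constant $C_\alpha$, the test $\Phi_{\rm seq}$ has level $\alpha$ for all large $n$, and $\beta(\Phi_{\rm seq};\ell_n)\to0$ whenever $\ell_n/\ell_n^{\rm seq}(N)\to\infty$.*

*(ii) If $\ell_n/\ell_n^{\rm seq}(N)\to0$, then*
$$\lim_{n\to\infty}\ \inf_{\Phi\in\mathcal T^{\rm seq}(N)}\big[\mathbb E_{P_0}\Phi+\beta(\Phi;\ell_n)\big]=1 .$$

In particular, the optimal adaptive rate is attained with $O(\log n/\log\log n)$ kernels. A bisection with $O(\log\log n)$ steps must pay at least order $\sqrt{\log n/\log\log n}$.

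## 5 Product domains

Let $P_0$ be a product of a fixed number $d$ of distributions. Suppose that factor $a$ carries a kernel $K_a$ as in Section 2.1, with eigenpairs $(\lambda_{a,k},\varphi_{a,k})$ and exponent $s_a$. Set $\lambda_{a,0}=1$ and $\varphi_{a,0}=1$. For multi-indices $k=(k_1,\dots,k_d)$, put
$$\varphi_k=\bigotimes_{a=1}^d\varphi_{a,k_a},\qquad \|f\|_{(a)}^2=\sum_k\lambda_{a,k_a}^{-1}\langle f,\varphi_k\rangle^2 .$$
For $\theta\in\Theta^d$, let $\mathcal F(\theta;M)$ consist of the functions that satisfy the definition in Section 1 for every $a$, with norm $\|\cdot\|_{(a)}$ and exponent $\theta_a$. The smoothness may now differ between coordinates. Put
$$\Delta_n(\theta;\ell)=(\ell/n)^{2/(2+\sum_a\zeta_a)},\qquad \zeta_a=\frac{\theta_a+1}{2s_a}.$$

Let $\mathcal J$ consist of the $j\in\mathbb N^d$ whose sum $|j|$ lies in the range used in Section 3.1, so that $J\asymp(\log n)^d$. In the definition of $T_j$, replace $2^{-j/2}\tilde K_{\varrho_j}$ by
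$$2^{-|j|/2}\Big\{\prod_{a=1}^d\big[1+\tilde K_{a,\,2^{-j_as_a}}(x_a,x_a')\big]-1\Big\}.$$

**Theorem 5.** *In this setting, Theorems 1, 2 and 4 hold with $\Theta$ replaced by $\Theta^d$, and with $(\log n)/N$ replaced by $(\log n)^d/N$ in $\ell_n^{\rm pre}$ and $\ell_n^{\rm seq}$.*

The price $\sqrt{\log\log n}$ therefore requires as many prespecified kernels as a full $d$-dimensional grid. Tuning one coordinate at a time, with $O(\log n)$ kernels in all, pays at least order $(\log n)^{(d-1)/2}$.

## 6 Proofs

Throughout, $n$ is large and constants depend only on the fixed parameters of the problem. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the operator norm, the Frobenius norm and the Frobenius inner product.

### Proof of Theorem 1

We use the following lemma.

**Lemma 1.** *Let $1\le\ell\le J$. There are constants $c_1>0$ and $C_1\ge3$ with the following properties.*

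*(i) For $G\subset\mathcal J$ and $1\le x\le(\log\log n)^2$, we have $P_0\{T_G>C_1\sqrt{|G|x}\}\le C_1e^{-x}$.*

*(ii) If $P$ satisfies (1) for some $\theta\in\Theta$, there is $j\in\mathcal J$ such that $P\{T_G\le c_1\ell\}\le C_1\sqrt{|G|}/\ell$ for every $G\ni j$.*

The alternative shrinks as $\ell$ grows, so we may assume $\ell_n\le J$. Let $N'=\min(N,J)$. Since $\log(2x)/x$ is nonincreasing on the positive integers,
$$(J/N')\log(2N')\asymp\ell_n^{\rm pre}(N)^2.\tag{2}$$
Every group has at most $2J/N'$ elements. Part (i) with $x=\log(C_1N'/\alpha)$ and a union bound show that the critical value is $O(\ell_n^{\rm pre}(N))$. It is therefore below $c_1\ell_n$, and part (ii) bounds the Type II error by $C_1\sqrt{2J/N'}/\ell_n\to0$. ∎

### Proof of Theorem 2

The next lemma supplies the index sets for Theorem 3.

**Lemma 2.** *Let $1\le\ell\le J$. There are constants $\gamma\in(0,1]$ and $C_2$, and $L\asymp J$ disjoint index sets $I_j$ whose sizes $m_j$ are powers of two in $[n^\gamma,n^{2-\gamma}]$, with the following property. Every $u\in{\rm span}(\varphi_k:k\in I_j)$ with $\|u\|^2=C_2\ell\sqrt{m_j}/n$ satisfies (1) for some $\theta\in\Theta$.*

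We may assume $1\le\ell_n\le J$. Since the bounds below are uniform over trees, we may also assume that the tree is deterministic. Apply Theorem 3 with $\mu=C_2\ell_n$, and write $\nu=\sqrt2\mu$. It suffices to show that
$$\frac1L\sum_{j=1}^L\mathbb E_j\Phi-\mathbb E_0\Phi\le o(1).\tag{3}$$
By Theorem 3 we may verify this in the Gaussian model, conditionally on $(V_b,w_b)_b$.

There the test is a function of $\Pi y$, where $\Pi$ projects orthogonally onto the span of the $w_b$. Its rank is at most $N'=\min(N,L)$. Since (2) also holds with $L$ in place of $J$,
$$\nu^2=\eta\,(L/N')\log(2N')\qquad\text{with }\eta\to0 .$$
The likelihood ratios $\Lambda_j$ of $\Pi y$ satisfy $\mathbb E_0\Lambda_j\Lambda_k=\exp(\nu^2\Pi_{jk})$.

Let $S=\{j:\nu^2\Pi_{jj}\le\frac12\log(2N')\}$. As ${\rm tr}\,\Pi\le N'$, at most $2\eta L$ indices lie outside $S$. For $j,k\in S$ we have $\nu^2|\Pi_{jk}|\le\frac12\log(2N')$. Using $e^x-1\le x+x^2e^{|x|}$, $\|\Pi\|_{\rm op}\le1$ and $\|\Pi\|_F^2\le N'$, we obtain
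$$
\begin{aligned}
\mathbb E_0\Big[\frac1L\sum_{j\in S}(\Lambda_j-1)\Big]^2
&\le\frac1{L^2}\sum_{j,k\in S}\big(\nu^2\Pi_{jk}+\sqrt{2N'}\,\nu^4\Pi_{jk}^2\big)\\
&\le\eta\frac{\log(2N')}{N'}+\eta^2\frac{\sqrt{2N'}\log^2(2N')}{N'}\le C\eta .
\end{aligned}
$$
Hence the left side of (3) is at most $2\eta+\sqrt{C\eta}+o(1)$. ∎

### Proof of Theorem 3

In this proof and those of Lemmas 3 and 4, $a\lesssim b$ means $a\le n^{o(1)}b$, uniformly over $j$ and over the statistics. Set
$$\delta=n^{-\gamma/20},\qquad\tau=\delta^{1/8},\qquad\nu=\sqrt2\mu,\qquad\Delta_j=\mu\sqrt{m_j}/n .$$

**Step 1: the priors.** Let $m_0$ be the largest power of two not exceeding $n^{\gamma/4}$. Split $I_j$ into $m_0$ equal cells. Independently for each cell $c$, draw a uniform index $k_c$ and a uniform sign, and let
$$u=(\Delta_j/m_0)^{1/2}\sum_{c=1}^{m_0}\pm\varphi_{k_c}.$$
This defines $\pi_j$. We have $\|u\|^2=\Delta_j$ and $\|u\|_\infty\le\kappa\sqrt{m_0\Delta_j}\lesssim n^{-\gamma/8}$, so $2\|u\|_\infty\le\delta^2$. For $j=0$, put $u=0$.

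**Step 2: passing to the discrete cube.** We use a biased form of a standard two-point resampling device (compare Blais, O'Donnell and Wimmer, 2010). Let $W=(X_i^+,X_i^-)_{i\le n}$ consist of $2n$ independent draws from $P_0$, independent of $u$. Given $(W,u)$, select $X_i=X_i^\pm$ independently over $i$, with probabilities $(1\pm\xi_i)/2$, where $\xi_i=u(X_i^+)-u(X_i^-)$. For bounded $f$,
$$\mathbb E[f(X_i)\mid u]=\int f\,dP_0+\tfrac12\mathbb E\big[\xi_i\{f(X_i^+)-f(X_i^-)\}\mid u\big]=\int f(1+u)\,dP_0 .$$
The sample thus has law $\mathbb P_j$, while the law of $W$ does not depend on $j$.

Given $W$, each $Q_b$ is a polynomial $p_b$ in the selection signs. It has the form
$$p(\varepsilon)=c+v^\top\varepsilon+\varepsilon^\top A\varepsilon,\qquad\varepsilon\in\{\pm1\}^n,\tag{4}$$
with $A$ symmetric and zero on the diagonal. The matrix $A$ is a linear function of the kernel alone. For uniform $\varepsilon$, the variance of $p$ is $\sigma^2(p)=|v|^2+2\|A\|_F^2$, which is finite whatever the kernel.

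Let $\psi_k=(\varphi_k(X_i^+)-\varphi_k(X_i^-))_{i\le n}$ and
$$S_j=\frac1{n\sqrt{8m_j}}\sum_{k\in I_j}\psi_k\psi_k^\top,\qquad E_j=S_j-{\rm diag}(S_j).$$

**Lemma 3.** *With probability $1-o(1)$, for all $j,j'\le L$ and all $A$ with zero diagonal,*
$$\|S_j\|_{\rm op},\|E_j\|_{\rm op}\le\delta,\qquad\sum_{k\in I_j}(\psi_k^\top A\psi_k)^2\le\frac{n^2}{\delta}\|A\|_F^2,\qquad\big|2\langle E_j,E_{j'}\rangle-\mathbf 1\{j=j'\}\big|\le\delta.\tag{5}$$

If (5) fails, set $V_b=0$ and $w_b=0$. From now on, fix $W$ satisfying (5). For $p$ as in (4), define $w(p)=(2\langle A,E_j\rangle)_{j\le L}$.

**Step 3: revealing the influential signs.** Let $\varepsilon$ be uniform. A polynomial may put much of its mass next to its threshold, where a small perturbation would matter. We remove this difficulty by fixing a few coordinates.

**Lemma 4.** *There is a rule that sequentially reveals at most $r\lesssim\tau^{-3}$ coordinates of $\varepsilon$ and has the following property. If $q_b$ is obtained from $p_b$ by substituting the revealed values, then for $b\le B$ and $0\le j\le L$,*
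$$\mathbb P\big\{\sigma(q_b)>0,\ |q_b(\varepsilon)+\nu\,w(q_b)^\top e_j|\le\tau\sigma(q_b)\big\}\le C\tau^{1/32}.$$

Let $F$ be the set of unrevealed coordinates, and let $E_j^F$ be $E_j$ with its entries outside $F\times F$ set to zero. Define
$$Z_j=\varepsilon^\top E_j^F\varepsilon,\qquad w_b=w(q_b),\qquad V_b=q_b(\varepsilon)-w_b^\top Z .$$
Substitution deletes the same rows and columns from every matrix, so assertion (i) holds. The construction does not involve $u$.

To generate the sample, overwrite each $\varepsilon_i$ by ${\rm sgn}(\xi_i)$ with probability $|\xi_i|$, independently of $\varepsilon$ and over $i$. The resulting signs have the law required in Step 2. Let $\varepsilon'$ be the result of doing this only on $F$. The two results differ with probability at most $r\delta^2=o(1)$, so we may work with $\varepsilon'$.

Now condition on the revealed coordinates. Then $\varepsilon_F$ is uniform and independent of $u$. We compare three random vectors:
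$$U^{(1)}=\big(q_b(\varepsilon')\big)_b,\qquad U^{(2)}=\big(q_b(\varepsilon)+\nu w_b^\top e_j\big)_b,\qquad U^{(3)}=\big(V_b+w_b^\top y\big)_b .$$
A coordinate with $\sigma(q_b)=0$ is the same constant in all three and can be discarded. Positive rescaling preserves signs, so in the remaining steps we take $\sigma(q_b)=1$.

**Step 4: the alternative acts as a shift.** We claim that
$$\mathbb E|U^{(1)}_b-U^{(2)}_b|\lesssim\delta.\tag{6}$$
This is trivial for $j=0$. For $j\ge1$, write $q=q_b$ in the form (4), with $v$ and $A$ supported on $F$. Put $\bar\varepsilon=\varepsilon'-\xi$ on $F$. Then
$$q(\varepsilon')-q(\varepsilon)=[q(\bar\varepsilon)-q(\varepsilon)]+2\xi^\top A\bar\varepsilon+v^\top\xi+\xi^\top A\xi .$$

Given $\xi$, the pairs $(\bar\varepsilon_i,\varepsilon_i)$, $i\in F$, are independent and centered, with $\mathbb E\bar\varepsilon_i^2\le1$ and $\mathbb E\bar\varepsilon_i\varepsilon_i=1-|\xi_i|\ge1-\delta^2$. Distinct monomials are orthogonal, so the bracket has second moment at most $4\delta^2$.

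Under $\pi_j$ we have $\Sigma:=\mathbb E\xi\xi^\top=\sqrt8\mu S_j$, so $\|\Sigma\|_{\rm op}\lesssim\delta$. Consequently
$$\mathbb E(\xi^\top A\bar\varepsilon)^2\le\|\Sigma\|_{\rm op}\|A\|_F^2,\qquad\mathbb E(v^\top\xi)^2\le\|\Sigma\|_{\rm op}|v|^2 .$$
The proof of Lemma 3 gives the stronger bound $\max_j\|S_j\|_{\rm op}\le\delta^2$ with probability $1-o(1)$, and we include it in the event (5). Both second moments are then $\lesssim\delta^2$.

The last term has mean $\langle A,\Sigma\rangle=\nu w_b^\top e_j$. The vector $\xi$ is a sum of $m_0$ independent symmetric vectors, one for each cell. Separating pairs of distinct cells from pairs of equal cells gives
$${\rm Var}(\xi^\top A\xi)\le2\,{\rm tr}(A\Sigma A\Sigma)+\frac{\mu^2}{m_0n^2}\sum_{k\in I_j}(\psi_k^\top A\psi_k)^2\lesssim\delta^2+\frac1{m_0\delta}\lesssim\delta^2 .$$
This proves (6).

**Step 5: $Z$ is nearly Gaussian and independent of $V$.** We use the discrete integration by parts of Nourdin, Peccati and Reinert (2010). The analogous asymptotic independence on Wiener space is due to Nourdin and Rosiński (2014).

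Each row of $E_k$ has norm at most $\delta$, so $\|E_k-E_k^F\|_F^2\le2r\delta^2$. Together with (5) and ${\rm Cov}(q_b,Z)=w_b$, this yields
$$|{\rm Cov}(Z_k,Z_{k'})-\mathbf 1\{k=k'\}|\le2\delta,\qquad|{\rm Cov}(Z_k,V_b)|\lesssim\delta,\qquad|w_b|+\sigma(V_b)\lesssim1.\tag{7}$$

Let $\nabla_i$ denote half the difference between the values at $\varepsilon_i=1$ and $\varepsilon_i=-1$. Write $Y=(V,Z)$, and let its coordinate $Y_a$ have coefficients $v_a,A_a$ in (4). Then $\nabla_iY_a=(v_a+2A_a\varepsilon)_i$. Let $g$ have first and second partial derivatives bounded by one. Since $(E_k^F\varepsilon)_i$ does not involve $\varepsilon_i$, Taylor's formula gives
$$\mathbb E[Z_kg(Y)]=\sum_i\mathbb E\big[(E_k^F\varepsilon)_i\nabla_ig(Y)\big]=\sum_a\mathbb E\big[\partial_ag(Y)\,(E_k^F\varepsilon)^\top(v_a+2A_a\varepsilon)\big]+{\rm Rem},$$
where
$$|{\rm Rem}|\le(B+L)\sum_{a,i}\mathbb E\big[|(E_k^F\varepsilon)_i|(\nabla_iY_a)^2\big]\le3(B+L)\delta\sum_{a,i}\mathbb E(\nabla_iY_a)^2\lesssim\delta .$$
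Here we used the Cauchy–Schwarz inequality, the bound $\sum_i\mathbb E(\nabla_ip)^2\le2\sigma^2(p)$, and Bonami's inequality
$$\mathbb Ep^4\le9^{\deg p}(\mathbb Ep^2)^2.\tag{8}$$

The variable $(E_k^F\varepsilon)^\top(v_a+2A_a\varepsilon)$ has mean ${\rm Cov}(Z_k,Y_a)$. Its variance is at most $|E_k^Fv_a|^2+8\|E_k^FA_a\|_F^2\lesssim\delta^2$. By (7),
$$\big|\mathbb E[Z_kg(V,Z)]-\mathbb E\,\partial_{z_k}g(V,Z)\big|\lesssim\delta.\tag{9}$$

Now let $Z'\sim\mathcal N(0,{\rm Id}_L)$ be independent of $\varepsilon$, and let $H$ have partial derivatives of orders one to three bounded by one. Differentiate $\mathbb EH(V,\sqrt tZ+\sqrt{1-t}Z')$ in $t\in(0,1)$. Apply (9) to the terms containing $Z_k$, and Gaussian integration by parts to those containing $Z'_k$. The second-derivative terms cancel, leaving a derivative of size $\lesssim\delta/\sqrt t$. Integration gives $|\mathbb EH(V,Z)-\mathbb EH(V,Z')|\lesssim\delta$.

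We have $U^{(2)}_b=V_b+w_b^\top(Z+\nu e_j)$, and $U^{(3)}$ is obtained by replacing $Z$ with $Z'$. Combining this with (6),
$$|\mathbb Ef(U^{(1)})-\mathbb Ef(U^{(2)})|+|\mathbb Ef(U^{(3)})-\mathbb Ef(U^{(2)})|\lesssim\delta\tau^{-3}\tag{10}$$
for every $f$ whose partial derivatives of orders one to three are $O(\tau^{-3})$.

**Step 6: from smooth functions to comparisons.** Fix a set $\mathcal A$ of outcome vectors. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. Choose also a smooth $\bar\chi$ with $\mathbf 1_{[-1/2,1/2]}\le\bar\chi\le\mathbf 1_{[-1,1]}$.

Let $f(x)$ be the multilinear extension of $\mathbf 1_{\mathcal A}$ evaluated at $(\chi(x_b/\tau))_b$, and let $\bar f(x)=\sum_b\bar\chi(x_b/\tau)$. The partial derivatives of the extension up to order three are bounded by $8$ on the unit cube, so (10) applies to both functions. Moreover,
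$$\big|f(x)-\mathbf 1_{\mathcal A}\big((\mathbf 1\{x_b>0\})_b\big)\big|\le\bar f(x).$$
The outcome vectors of $U^{(1)}$ and $U^{(3)}$ are therefore within $n^{o(1)}\delta\tau^{-3}+2\,\mathbb E\bar f(U^{(2)})$ in total variation. Averaged over the revealed coordinates, the last term is at most $CB\tau^{1/32}$ by Lemma 4. Both terms tend to zero, and averaging over $W$ proves (ii). ∎

### Proof of Theorem 4

**Part (i).** The case $N=1$ is contained in Theorem 1. Let $N\ge2$, and assume again that $\ell_n\le J$. We have $J/N_0\asymp\ell_n^{\rm seq}(N)^2$. Since $N_02^{t_*}\le2J$, each of the $N_02^t$ groups of depth $t\le t_*$ has at most $3J/(N_02^t)$ elements.

Take $C_\alpha=C_1\sqrt{3a}$ with $a\ge2$. By Lemma 1(i), a group of depth $t$ exceeds the threshold under $H_0$ with probability at most $C_1\exp(-a2^t)$. For a large enough constant $a$, the expected number of such groups is at most
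$$C_1N_0\sum_{t\ge0}2^t\exp(-a2^t)\le\alpha N_0/4 .$$
Exceeding the budget requires more than $N_0/2$ alarms, and so has probability at most $\alpha/2$. Since $N_0\le\exp(2^{t_*})$, an alarm at depth $t_*$ has probability at most
$$C_1N_02^{t_*}\exp(-a2^{t_*})\le C_1e^{2-a}\le\alpha/2 .$$
The level is thus at most $\alpha$.

Under an alternative, take $j$ from Lemma 1(ii). The threshold is below $c_1\ell_n$, and the test rejects whenever all groups containing $j$ exceed it. The Type II error is therefore at most
$$\frac{C_1}{\ell_n}\sum_{t\ge0}\Big(\frac{3J}{N_02^t}\Big)^{1/2}\to0 .$$

**Part (ii).** As in the proof of Theorem 2, it suffices to establish (3) in the Gaussian model, conditionally on $(V_b,w_b)_b$. By passing to subsequences we may treat two cases separately.

If $L/N\le\log L$, then $\nu^2=o(\log L)$. The calculation in that proof applies with $\Pi={\rm Id}_L$ and $N'=L$.

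If $L/N>\log L$, then $\nu^2N/L\to0$. We use a relative entropy argument of the kind in Arias-Castro, Candès and Davenport (2013). Apply Gram–Schmidt to the vectors $w_b$ in the order in which the test meets them. By Theorem 3(i), the outcome is a function of at most $N$ numbers $f_t^\top y$. Here the $f_t$ are orthonormal, and each is determined by the preceding numbers.

Given those numbers, $f_t^\top y$ has law $\mathcal N(\nu f_t^\top e_j,1)$. Let ${\rm KL}_j$ be the relative entropy of the law of this sequence under hypothesis $0$ with respect to its law under hypothesis $j$. By the chain rule,
$$\sum_{j=1}^L{\rm KL}_j=\frac{\nu^2}2\,\mathbb E_0\sum_t\sum_{j=1}^L(f_t^\top e_j)^2\le\frac{\nu^2N}2 .$$
Pinsker's and Jensen's inequalities bound the left side of (3) by $\sqrt{\nu^2N/(4L)}+o(1)\to0$. ∎

### Proof of Theorem 5

The product eigenfunctions with $k\ne0$ are uniformly bounded, orthonormal and of mean zero, so Theorem 3 applies. Apart from that theorem, the proofs of Theorems 1, 2 and 4 use the model only through Lemmas 1 and 2 and the order of $J$. The Appendix proves both lemmas for general $d$, with $\Theta^d$ in place of $\Theta$. Finally, $J\asymp(\log n)^d$ and $\log J\asymp\log\log n$. ∎

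## Appendix

Lemmas 1 and 2 are proved in the setting of Section 5, of which Section 2.1 is the case $d=1$. Write
$$\Delta=\Delta_n(\theta;\ell),\qquad D_a=\Delta^{-\zeta_a},\qquad D=\prod_aD_a,$$
so that $\Delta=\ell\sqrt D/n$. We have $D_a=(n/\ell)^{x_a}$ with $x_a=2\zeta_a/(2+\sum_{a'}\zeta_{a'})$. As $\theta$ ranges over $\Theta^d$, the sum $\sum_ax_a$ stays in $[2\gamma,2-2\gamma]$ for some $\gamma>0$.

### Proof of Lemma 1

Put $\rho_{a,t}(0)=1$ and $\rho_{a,t}(k)=\lambda_{a,k}/(\lambda_{a,k}+2^{-2ts_a})$ for $k\ge1$. These numbers are at most one, are at least $c$ for $k\le2^t$, and sum over $k$ to at most $C2^t$. We can write $T_G=n^{-1}\sum_{i\ne i'}h(X_i,X_{i'})$, where
$$h=\sum_{k\ne0}\omega_k\,\varphi_k\otimes\varphi_k,\qquad\omega_k=\sum_{j\in G}2^{-|j|/2}\prod_a\rho_{a,j_a}(k_a).$$
It follows that
$$\sum_k\omega_k^2\le C\sum_{j,j'\in G}2^{-\|j-j'\|_1/2}\le C|G|,\qquad\Omega:=\sup_x\int h^2(x,\cdot)\,dP_0\le C|G|.$$
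Also, both $\max_k\omega_k$ and $\|h\|_\infty/n$ are at most $CJ2^{-\sqrt{\log n}/2}$.

**Part (i).** We use the inequality for bounded degenerate U-statistics of Giné, Latała and Zinn (2000), in the undecoupled form of Houdré and Reynaud-Bouret (2003). It states that, under $P_0$ and with probability at least $1-Ce^{-x}$,
$$T_G\le C\Big\{\Big(x\sum_k\omega_k^2\Big)^{1/2}+x\max_k\omega_k+x^{3/2}\sqrt{\Omega/n}+x^2\|h\|_\infty/n\Big\}.$$
For nonempty $G$ and the stated range of $x$, the right side is at most $C\sqrt{|G|x}$.

**Part (ii).** For each $a$, use the approximation $f_R$ with $R=(4dM/\sqrt\Delta)^{\theta_a}$. If $\theta_a=0$, take $R=M$ and $f_R=u$ instead. Choose $j_a$ with $C_0D_a\le2^{j_a}<2C_0D_a$. For a large constant $C_0$, the projection of $u$ onto the indices with $k_a>2^{j_a}$ has norm at most
$$\frac{\sqrt\Delta}{4d}+C2^{-j_as_a}R\le\frac{\sqrt\Delta}{2d}.$$
The indices with $k_a\le2^{j_a}$ for all $a$ thus carry squared norm at least $3\Delta/4$. We have $j\in\mathcal J$, and for $G\ni j$,
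$$\eta^2:=\sum_k\omega_k\langle u,\varphi_k\rangle^2\ge c\Delta/\sqrt D=c\ell/n .$$
Hence $\mathbb E_PT_G=(n-1)\eta^2\ge2c_1\ell$.

Taking $R=1$ in the definition of the class shows that $\|u\|\le C$. By $2st\le s^2+t^2$,
$$\iint h^2\,dP\,dP\le\Omega\,\|1+u\|^2\le C|G| .$$
The integral operator $\mathcal K$ of $h$ on $L_2(P)$ is positive semidefinite, and its norm is at most its Hilbert–Schmidt norm. Therefore
$$\|\mathcal K1\|_{L_2(P)}^2\le\|\mathcal K\|_{\rm op}\langle1,\mathcal K1\rangle_{L_2(P)}\le C\sqrt{|G|}\,\eta^2 .$$
Hoeffding's variance formula now gives ${\rm Var}_P\,T_G\le C(|G|+\sqrt{|G|}\,\mathbb E_PT_G)$. By Chebyshev's inequality,
$$P\{T_G\le c_1\ell\}\le C\big(|G|/\ell^2+\sqrt{|G|}/\ell\big).$$
This implies the claim, since a probability is at most one. ∎

### Proof of Lemma 2

Fix a small $c_0>0$. Consider all $j\in\mathbb N^d$ for which some $\theta\in\Theta^d$ satisfies $2^{j_a+1}=c_0D_a$ for every $a$. The map $\theta\mapsto(x_a)_a$ has a smooth inverse, given by $\zeta_a=2x_a/(2-\sum_{a'}x_{a'})$. Its image therefore contains a fixed cube, and the number $L$ of such $j$ is of order $(\log n)^d$.

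Let $I_j=\{k:2^{j_a}<k_a\le2^{j_a+1}\text{ for all }a\}$. These sets are disjoint, and $m_j=2^{|j|}=(c_0/2)^dD$ lies in $[n^\gamma,n^{2-\gamma}]$. With $C_2=(2/c_0)^{d/2}$, the functions $u$ in the lemma satisfy $\|u\|^2=\Delta$ and
$$\|u\|_{(a)}^2\|u\|^{2\theta_a}\le C(c_0D_a)^{2s_a}\Delta^{1+\theta_a}=Cc_0^{2s_a}\le\min(M^2,M^{2\theta_a}),$$
provided $c_0$ is small enough. This settles the case $\theta_a=0$. For $\theta_a>0$, take $f_R=u$ when $R\ge\|u\|_{(a)}$ and $f_R=0$ otherwise. ∎

### Proof of Lemma 3

We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). If $Y_i$ are independent positive semidefinite $m\times m$ matrices with $\|Y_i\|_{\rm op}\le\rho$, then
$$\mathbb E\Big\|\sum_iY_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EY_i\Big\|_{\rm op}+\rho\log m .$$
Fix $j$, put $m=m_j$, and let $\Psi_i=(\psi_{k,i})_{k\in I_j}$. These vectors are independent, have entries bounded by $2\kappa$, and satisfy $\mathbb E\Psi_i\Psi_i^\top=2\,{\rm Id}$.

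**First bound.** We have $\mathbb E\|\sum_i\Psi_i\Psi_i^\top\|_{\rm op}\le C(n+m\log m)$, and hence $\mathbb E\|S_j\|_{\rm op}\lesssim n^{-\gamma/2}=\delta^{10}$. By Markov's inequality, $\|S_j\|_{\rm op}\le\delta^2$ except with probability $\lesssim\delta^8$. The matrix $E_j$ is a difference of two positive semidefinite matrices of norm at most $\|S_j\|_{\rm op}$, so it obeys the same bound.

**Second bound.** We have $\sum_k(\psi_k^\top A\psi_k)^2\le\|\Gamma\|_{\rm op}\|A\|_F^2$, where
$$\Gamma=\sum_{i\ne i'}(\Psi_i\circ\Psi_{i'})(\Psi_i\circ\Psi_{i'})^\top$$
and $\circ$ is the entrywise product. For a uniformly random subset $S$ of $\{1,\dots,n\}$,
$$\Gamma=4\,\mathbb E_S\sum_{i\in S}{\rm diag}(\Psi_i)\,H_S\,{\rm diag}(\Psi_i),\qquad H_S=\sum_{i'\notin S}\Psi_{i'}\Psi_{i'}^\top .$$
Given $S$ and $H_S$, the summands are independent and positive semidefinite. They have norm at most $4\kappa^2\|H_S\|_{\rm op}$ and mean $2\,{\rm diag}(H_S)\preceq8\kappa^2n\,{\rm Id}$. Thus
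$$\mathbb E\|\Gamma\|_{\rm op}\le C\{n^2+(n+m\log m)\log m\}\le Cn^2,$$
and the second bound fails with probability at most $C\delta$.

**Third bound.** Let $g_j(i,i')=m_j^{-1/2}\sum_{k\in I_j}\psi_{k,i}\psi_{k,i'}$. Then
$$2\langle E_j,E_{j'}\rangle=\frac1{4n^2}\sum_{i\ne i'}g_j(i,i')g_{j'}(i,i')$$
has mean $(1-1/n)\mathbf 1\{j=j'\}$. The conditional mean of $g_j^2(1,2)$ given $(X_1^+,X_1^-)$ is at most $8\kappa^2$, and $|g_j|\le4\kappa^2\sqrt{m_j}$. Hoeffding's formula bounds the variance by $C(1/n+m_j/n^2)\le Cn^{-\gamma}$. The third bound therefore fails with probability at most $Cn^{-\gamma}/\delta^2$.

A union bound over $j,j'\le L=n^{o(1)}$ completes the proof. ∎

### Proof of Lemma 4

The construction follows the regularity lemma of Diakonikolas et al. (2014), adapted to several polynomials and to shifts that depend on the restriction. Write ${\rm Inf}_i(p)=\mathbb E(\nabla_ip)^2$. Call $p$ *regular* if $\max_i{\rm Inf}_i(p)\le\tau\,\mathbb Ep^2$.

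**The rule.** Suppose that $p$ is not regular, and normalize it so that $\mathbb Ep^2=1$. In one round, reveal the coordinates with ${\rm Inf}_i(p)>\tau^3$, of which there are at most $2\tau^{-3}$. Let $p'$ be the resulting polynomial.

By Jensen's inequality and (8), the conditional second moment of $p'$ has mean $1$ and second moment at most $81$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/324$. Likewise $\mathbb E\,{\rm Inf}_i(p')^2\le9\,{\rm Inf}_i(p)^2$ for unrevealed $i$, so
$$\mathbb P\Big\{\max_i{\rm Inf}_i(p')>\tau/2\Big\}\le36\tau^{-2}\cdot\tau^3\cdot2=72\tau .$$
Thus $p'$ is regular with probability at least $1/400$.

Treat $p_1,\dots,p_B$ in turn, always substituting the values revealed so far. For each one, perform rounds until it is regular, stopping after $\lceil400\log n\rceil$ rounds at the latest. In total $r\le CB\tau^{-3}\log n$ coordinates are revealed. Let $p^\circ$ be the restriction of $p_b$ at the end of its own turn. It is regular except with probability $1/n$.

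**Effect of later turns.** Condition on everything revealed up to the end of that turn, and suppose that $p^\circ$ is regular. Put $\sigma=\sigma(p^\circ)$ and $z=\nu\,w(p^\circ)^\top e_j$, so that $|z|\lesssim\sigma$. If $\sigma=0$, then $\sigma(q_b)=0$, so assume $\sigma>0$.

The law of total variance gives $\mathbb E\sigma^2(q_b)\le\sigma^2$. Hence $\sigma(q_b)\le\sigma/\sqrt\tau$ except with probability $\tau$. The matrix of $q_b$ is that of $p^\circ$ with at most $r$ rows and columns deleted, so
$$|\nu\,w(q_b)^\top e_j-z|\le2\nu\sqrt r\,\delta\sigma\le\sqrt\tau\,\sigma .$$
Since $q_b(\varepsilon)=p^\circ(\varepsilon)$, it remains to prove that
$$\mathbb P\{|p^\circ(\varepsilon)+z|\le2\sqrt\tau\,\sigma\}\le C\tau^{1/32}.\tag{11}$$

**Anti-concentration.** If $\sigma^2<\sqrt\tau\,\mathbb E(p^\circ)^2$, then $|\mathbb Ep^\circ|\ge\tau^{-1/4}\sigma/2$, which is of larger order than $|z|$. Chebyshev's inequality bounds the probability in (11) by $C\sqrt\tau$.

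Otherwise every influence of $p^\circ/\sigma$ is at most $\sqrt\tau$. We use two results on multilinear polynomials of degree at most two and variance one.

- If all influences are at most $\iota$, replacing the signs by independent standard normal variables changes the distribution function by at most $C\iota^{1/16}$ (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1).
- With normal inputs, any interval of length $x$ has probability at most $C\sqrt x$ (Carbery and Wright, 2001).

Together they bound the probability in (11) by $C(\tau^{1/32}+\tau^{1/4})$. ∎
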